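# Emergent Fact Localization and Certified Deletion by Ablation in Superquadratic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Saravanan (2026) builds by hand a network that computes a rule and keeps each exceptional fact in its own deletable units. We prove that regularized training can select this structure unaided. Consider one hidden layer of unrestricted width with unit-norm $\mathrm{ReLU}^p$ neurons, $p>2$, an $\ell_1$ penalty on output weights, and Gaussian inputs in $\mathbb R^d$. The data follow an $r$-neuron rule apart from $m\le d^{p/2-\epsilon}$ exceptions, which need not be marked. In an explicit range of sample sizes and penalties, the global minimizer is unique and has exactly $r+m$ neurons: $r$ recover the rule, and each of the others stores one fact. For $m\le d^{p/2-1-\epsilon}$ and enough data, we bound the weight-space distance between removing fact neurons and retraining without those facts. After a vanishing perturbation of the weights, ablation is then certified unlearning, with no use of retained data. The threshold $p=2$ is sharp: for $p<2$, near-minimizers have only $\tilde O(m^{p/2})$ deletable facts.

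## 1. Introduction

A model trained on a rule with exceptions must generalize from most examples and memorize the rest. If each exception occupies its own neuron, a deletion request can be served by removing that neuron. Empirical work suggests that standard training rarely gives such a clean separation, and it has therefore been imposed through example-specific masks (Maini et al., 2023; Ghosal et al., 2025).

Saravanan (2026) shows that the separation is representable. Attention heads expose a Gaussian block, and three hand-placed ReLU units per fact correct the Bayes rule on that block. That paper explicitly makes no claim that training selects such a solution, and it distinguishes its deletion operation from retraining. Two questions remain. When does a training objective put each fact in a separate unit? When it does, is removing the unit the same as never having seen the fact?

We answer both for the trainable head of that model, an affine readout plus one hidden layer acting on a Gaussian block. The deciding quantity is the growth exponent $p$ of the activation. A neuron shared by $k$ nearly orthogonal inputs costs $k^{p/2}$ times as much as a private neuron, so sharing pays when $p<2$. The work lies in turning this comparison into an exact description of the minimizer. There may be far more facts than dimensions, every neuron is active on half of the input space, and the rule must be learned at the same time.

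## 2. Setup and Objectives

Fix $p>2$ and put
$$\sigma(t)=\max(t,0)^p,\qquad \varphi_w(x)=\sigma(\langle w,x\rangle),\qquad A=d^{p/2},\qquad \bar x=x/|x|.$$
A *network* and its *variation norm* (Bach, 2017) are
$$f=\ell+\sum_j a_j\varphi_{w_j},\qquad \Omega(f)=\sum_j|a_j|.$$
Here $\ell$ is affine, the $w_j$ are finitely many distinct unit vectors, and $a_j\ne0$. The rule is
$$f^\star=\ell^\star+\sum_{a=1}^r\beta_a\varphi_{u_a},$$
with $u_a$ orthonormal, $\beta_a\neq0$ and $r\ge0$.

All inputs are independent draws from $P=\mathcal N(0,I_d)$. There are two kinds of examples.

- The $n$ *rule examples* $i\in I$ have $y_i=f^\star(x_i)+\varepsilon_i$. The noise is i.i.d., centered, independent of the inputs, and bounded by $\bar\varepsilon$.
- The $m\ge1$ *facts* $\mu\in F$ have $y_\mu=f^\star(x_\mu)+\delta_\mu$, where $1\le|\delta_\mu|\le B$. Each $\delta_\mu$ is an arbitrary constant or an arbitrary function of its own input.

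Training minimizes, over networks of all widths,
$$J(f)=\frac1{2n}\sum_{i\in I}(y_i-f(x_i))^2+\frac{\omega}{2n}\sum_{\mu\in F}(y_\mu-f(x_\mu))^2+\lambda\,\Omega(f),\qquad \omega\in[1,\infty].\tag{1}$$
When $\omega=1$, the objective does not know which examples are facts. An integer $\omega$ models repeated facts. The value $\omega=\infty$ imposes exact memorization, as in Saravanan (2026). The excess rule risk of $f$ is $\|f-f^\star\|_{L^2(P)}^2$.

We let $d\to\infty$. The notation $a\lesssim b$ or $a=\tilde O(b)$ hides constants and powers of $\log d$, and $a\ll b$ means $a\le d^{-c}b$ for a fixed $c>0$.

**Assumption 2.1 (Regime).** The quantities $p,r,\beta_a,B,K$ are fixed, and
$$A\ll n\le d^K,\qquad \frac mA+\bar\varepsilon\sqrt{\frac dn}\ll\lambda\ll1,\qquad 2\bar\varepsilon\le\frac{n\lambda}{A}\le\frac\omega2 .$$

Define
$$\kappa=\frac{n\lambda}{\omega A}\le\frac12,\qquad \zeta=\sqrt{\frac m{\lambda A}}+\Big(1+\frac{\bar\varepsilon}\lambda\Big)\sqrt{\frac dn}+\frac1{\sqrt d}\ll1 .$$
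For example, take unmarked facts ($\omega=1$), no noise, and a small $\epsilon>0$. Then $n=d^{p/2+\epsilon}$, $\lambda=d^{-2\epsilon}$ and $m=d^{p/2-3\epsilon}$ are admissible, with $\kappa=d^{-\epsilon}$. With $\omega=\infty$ we have $\kappa=0$, and constant noise is allowed once $n$ is a large enough polynomial.

**Definition 2.2 (Deletable facts).** A set $S\subseteq F$ is *deletable* in $f$ if there are groups of neurons $(G_\mu)_{\mu\in S}$, possibly overlapping, with the following property. For every $U\subseteq S$, after $\bigcup_{\mu\in U}G_\mu$ is removed, the output at $x_\mu$ is within $1/8$ of $f^\star(x_\mu)$ for $\mu\in U$, and at least $1/4$ away from it for $\mu\in S\setminus U$.

## 3. Main Results

**Theorem 3.1 (Training localizes every fact).** *Under Assumption 2.1, with probability $1-o(1)$, the objective (1) has a unique minimizer. It has exactly $r+m$ neurons:*
$$\hat f=\hat\ell+\sum_{a=1}^r\hat\beta_a\varphi_{\hat u_a}+\sum_{\mu\in F}\frac{b_\mu}{A}\,\varphi_{\hat w_\mu}.\tag{2}$$
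*Uniformly in $a$ and $\mu$,*
$$|\hat u_a-u_a|\lesssim\zeta,\quad \hat\beta_a=\beta_a+o(1),\qquad |\hat w_\mu-\bar x_\mu|\lesssim\zeta,\quad b_\mu=\delta_\mu-\kappa\operatorname{sgn}\delta_\mu+o(1).$$

Let $\mathsf{Del}_U$ remove the neurons of the facts in $U$, input weights included, and change nothing else.

**Corollary 3.2 (Coexistence and deletability).** *With probability $1-o(1)$, simultaneously for all $U\subseteq F$, the network $\mathsf{Del}_U\hat f$ has excess rule risk $O(\lambda^2)$, and*
$$\mathsf{Del}_U\hat f(x_\mu)=\begin{cases}f^\star(x_\mu)+o(1),&\mu\in U,\\ y_\mu-\kappa\operatorname{sgn}\delta_\mu+o(1),&\mu\in F\setminus U.\end{cases}$$
*In particular, $F$ is deletable.*

The surviving neurons were trained together with the deleted ones, so they could still carry information about the deleted facts. The next theorem bounds this effect.

**Theorem 3.3 (Ablation matches retraining).** *Assume in addition that $md\le\lambda A$ and $(1+\bar\varepsilon/\lambda)d\le\sqrt n$. With probability $1-o(1)$, the following holds for all $U\subseteq F$. The network $f'$ retrained without $U$ is unique and has the form (2) with fact set $F\setminus U$. Put*
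$$T=\frac{|U|}{A}\Big(\sqrt{\frac d\lambda}+\frac1\lambda\Big).$$
*Then the affine parts and the corresponding neuron directions of $\mathsf{Del}_U\hat f$ and $f'$ differ by $\tilde O(T)$ each. Their coefficients $\hat\beta_a$ and $b_\mu$ differ by $\tilde O(\sqrt d\,T)$ each.*

Define the *noisy release* $\mathsf R_\eta$ by adding independent $\mathcal N(0,\eta^2)$ noise to each $\hat\beta_a$ and $b_\mu$, and $\mathcal N(0,\eta^2/d)$ noise to each coordinate of $\hat\ell$, $\hat u_a$ and $\hat w_\mu$.

**Corollary 3.4 (Certified deletion).** *Let $\eta\ll1$ and fix data in the event of Theorem 3.3. With probability $1-o(1)$, the release changes the network by $\tilde O(\eta)$, both in $L^2(P)$ and at every training input. For every $U\subseteq F$, the laws of the weights satisfy*
$$\mathrm{TV}\big(\mathsf{Del}_U\mathsf R_\eta\hat f,\ \mathsf R_\eta f'\big)\lesssim\frac{\sqrt{md}\,T}{\eta}\le\frac{|U|}{\eta}\Big(d^{-(p-2)/4}+d^{-1/2}\Big).$$

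Thus, for every $p>2$, polynomially many facts can be removed so that even an observer of all weights and all data cannot tell ablation from retraining. For larger $p$ this covers every subset of more than $d$ facts. Take $p=8$, $\omega=1$, $\bar\varepsilon=0$, $n=d^{4.2}$, $\lambda=d^{-0.3}$ and $m=d^{1.5}$. The first bound is then $\tilde O(d^{-0.6}/\eta)$ for all $U$.

**Theorem 3.5 (Superposition converse).** *Drop Assumption 2.1. Let $p\ge1$, $r=0$, $\bar\varepsilon=0$, $m,n\le d^K$ and $\omega\in[1,\infty]$. With probability $1-o(1)$, every network with $J\le2\inf J$ obeys the following bounds.*

1. *If $p<2$ and $m/A\ll\lambda\le1$, every deletable set has size $\tilde O(m^{p/2})$.*
2. *Suppose instead that the neurons are $\sigma(\langle w,x\rangle-\tau)$ with trainable $\tau\ge0$, and the penalty is $\lambda\sum_j|a_j|^q$ with $0<q\le1$ and $pq<2$. For any $\lambda>0$, every deletable set has size $\tilde O\big(m\min(m,d)^{pq/2-1}\big)$.*

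Part 1 shows that the threshold $p=2$ is sharp in the model of Theorem 3.1. Part 2 covers Euclidean weight decay on unnormalized weights, which corresponds to $q=2/(p+1)$. For the thresholded ReLU units of Saravanan (2026), weight decay leaves only $\tilde O(\sqrt m+m/\sqrt d)$ facts deletable.

## 4. Proof Roadmap and Implications

The proof has four steps. First, convex duality places every neuron at a global extremum of one function on the sphere, the dual certificate (Appendix B). Second, for $p>2$ this function has at most one such extremum near each rule direction or training input, and none elsewhere (Appendices C and D). Third, leave-one-out comparisons show that every fact receives a neuron and no rule example does (Appendix E). Fourth, the self-interaction of the deleted neurons cancels exactly when the trained and retrained optimality conditions are compared. This gives a bound linear in $|U|$ (Appendix F). Appendix G proves the converse.

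In this model, deletability is decided by the activation and the penalty. It also has a privacy cost, since each retained fact's input can be read off its neuron.

## A. Novelty Boundary and Relation to Prior Theory

### A.1. Relation to Rules-and-Facts Theory

The rules-and-facts problem is due to Farné et al. (2026). The goal of a rule block plus separately removable fact units is taken from Saravanan (2026). To our knowledge, Theorem 3.1 is the first proof that a training objective with no example-specific structure selects this decomposition.

### A.2. Relation to Localized Memorization

Krotov and Hopfield (2016) observed numerically that the neurons of rectified polynomial networks change from features to prototypes as the degree grows. The idea that fast-growing activations favor prototypes is theirs. Our theorem concerns a mixed solution, in which feature neurons and single-example neurons coexist and divide the data exactly.

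Maini et al. (2023) and Ghosal et al. (2025) enforce localization with masks tied to example identifiers. The latter also prove that gradient flow entangles memorization in a linear model. She and Owen (2011) and Liu et al. (2022) add an explicit sparse parameter for each example. The soft-thresholded coefficients $b_\mu$ play that role here without being built in.

### A.3. Relation to Sparse Recovery

Nondegenerate dual certificates are a standard tool (Duval and Peyré, 2015; Del Grande et al., 2026). Akiyama and Suzuki (2021), Wang et al. (2022) and Zhou and Ge (2024) use certificates to recover teacher neurons. Zhou and Ge also remove the affine part of the activation, as we do. Li et al. (2022) certify incoherent overcomplete tensor decompositions.

Those recovery results concern components present in the signal. The $m$ fact neurons belong to no teacher. Each is supported by one example, and together they fit its deviations from the rule. Our leave-one-out arguments follow a method familiar from El Karoui et al. (2013).

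### A.4. Relation to Machine Unlearning

Certifying removal by masking a parameter discrepancy with noise follows Guo et al. (2020) and Sekhari et al. (2021). They use a Newton update in a strongly convex model. Our update drops neurons from a network with learned features, and it uses neither a Hessian nor retained data. Radić et al. (2026) show that unlearning without retained data can require memorization, which is consistent with the explicit storage in (2).

### A.5. Claims Not Made

The results concern global minimizers, and we do not prove that gradient descent reaches them. Attention is not trained. The positive results use Gaussian inputs, an orthogonal teacher and normalized bias-free neurons. Their risk bound is polynomially small, whereas the hand-built network achieves an exponentially small one. We do not treat $p=2$, and we do not show that the exponents for $m$ are optimal.

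## B. Duality, Random Events, and Notation

Put $L=\log d$, $s_a=\operatorname{sgn}\beta_a$, and let $\Pi$ project onto the span of the $u_a$. Write
$$\|g\|_n^2=\frac1n\sum_{i\in I}g(x_i)^2,\qquad \|g\|_{n,1}=\frac1n\sum_{i\in I}|g(x_i)|,$$
and let $\|g\|_M$ be the $L^M(P)$ norm. For affine $\ell$, $|\ell|$ is the Euclidean norm of its coefficients.

A *subproblem* omits any set of facts and at most one rule example, while keeping the values of $n,\lambda,\omega,\zeta$. Its sums skip the omitted examples, and its dual vectors vanish on them. Appendices B–D hold for all subproblems simultaneously.

### B.1. Optimality Conditions

For a vector $\rho$ indexed by the examples, let $H_\rho(w)=\sum_i\rho_i\varphi_w(x_i)$. Call $\rho$ *feasible* if $\sum_i\rho_i(1,x_i)=0$ and $|H_\rho|\le1$ on the unit sphere. For feasible $\rho$, define
$$D_\rho(f)=\Omega(f)-\sum_i\rho_if(x_i)=\sum_j|a_j|\big(1-\operatorname{sgn}(a_j)H_\rho(w_j)\big)\ge0 .$$

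**Lemma B.1 (Dual vector).** *Almost surely a minimizer exists, and there is one feasible $\rho$ such that every minimizer $f$ satisfies*
$$y_i-f(x_i)=n\lambda\rho_i\ \ (i\in I),\qquad y_\mu-f(x_\mu)=\kappa A\rho_\mu\ \ (\mu\in F),\qquad D_\rho(f)=0.\tag{3}$$

*Proof.* The vectors $(\varphi_w(x_i))_i$ span the whole space. Indeed, suppose $H_\rho\equiv0$. Near a generic point of $x_i^\perp$ every term but the $i$th is analytic, so $\rho_i=0$.

Hence $N(v)=\min\{\Omega(f):f(x_i)=v_i\ \forall i\}$ is a finite seminorm. The minimum is attained by compactness and Carathéodory's theorem. The subgradients of $N$ at $v$ are the feasible $\rho$ with $\langle\rho,v\rangle=N(v)$.

As a function of $v$, the objective is coercive and strictly convex, on an affine slice when $\omega=\infty$. So the fitted values are unique, and (3) is their first-order condition. □

### B.2. The Population Certificate

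Let $\tilde\sigma$ be $\sigma$ minus its projection onto $\{1,t\}$ in Gaussian $L^2$. Set
$$\psi(x)=\sum_a s_a\frac{\tilde\sigma(\langle u_a,x\rangle)}{\|\tilde\sigma\|_2^2},\qquad \psi_i=\psi(x_i)+\frac{\varepsilon_i}\lambda,\qquad f_\lambda=f^\star-\lambda\psi .$$
Then $\psi$ is orthogonal to affine functions, and $y_i-f_\lambda(x_i)=\lambda\psi_i$ on $I$. The function $f_\lambda$ is a network with neurons $u_a$ and coefficients $\beta_a+O(\lambda)$.

By Hermite expansion, for unit $w$,
$$H_0(w):=\mathbb E[\psi\varphi_w]=\sum_as_ah(\langle w,u_a\rangle),\qquad h(t)=\sum_{k\ge2}\pi_kt^k,$$
where $\pi_k\ge0$ and $\sum_k\pi_k=1$. For a standard normal $g$, both $\mathbb E\sigma''(g)$ and $\mathbb E[g\sigma''(g)]$ are positive, so $\pi_2,\pi_3>0$. Since $\sigma''$ is square integrable, $\sum_k k^2\pi_k<\infty$ and $h\in C^2[-1,1]$. We will use
$$|h(t)|\le t^2\big(1-\pi_2-\pi_3+|\pi_2+\pi_3t|\big).\tag{4}$$

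### B.3. The Good Event

Let $\chi:\mathbb R^2\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $[-L,L]^2$ and to $0$ outside $[-2L,2L]^2$. Define
$$G_k(t,t')=\sigma^{(k)}(t)\,t'^{\,k},\qquad \Phi(x)=\big(1,\ x,\ \sigma'(\langle u_1,x\rangle)x,\ \dots,\ \sigma'(\langle u_r,x\rangle)x\big).$$

**Lemma B.2.** *The following event $\mathcal E$ has probability $1-o(1)$.*

*(E1) For all $i\ne j$ and all $a$, the quantities $\big||x_i|-\sqrt d\big|$, $|\langle\bar x_j,x_i\rangle|$ and $|\langle u_a,x_i\rangle|$ are at most $C\sqrt L$. For every set $S$ of examples and every $v$,*
$$\Big(\sum_{i\in S}\langle v,x_i\rangle^2\Big)^{1/2}\le|v|\big(\sqrt d+C\sqrt{|S|L}\big).$$

*(E2) For $k=0,1,2$ and all unit $w,v$,*
$$\Big|\frac1n\sum_{i\in I}\psi_i\,(\chi G_k)(\langle w,x_i\rangle,\langle v,x_i\rangle)-\mathbb E\big[\psi(x)\,G_k(\langle w,x\rangle,\langle v,x\rangle)\big]\Big|\lesssim\zeta .$$

*(E3) For all $\alpha$, $\|\langle\alpha,\Phi\rangle\|_{n,1}\ge c|\alpha|$. Also $\big|\frac1n\sum_{i\in I}\psi_i\Phi(x_i)-\mathbb E[\psi\Phi]\big|\lesssim\zeta$.*

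*Proof.* The norm of a standard Gaussian $k\times d$ matrix exceeds $\sqrt d+\sqrt k+t$ with probability at most $e^{-t^2/2}$. For $k\le d$, the same bound holds for its least singular value falling below $\sqrt d-\sqrt k-t$ (Davidson and Szarek, 2001). Together with scalar Gaussian tails and union bounds, this gives (E1).

For (E2), replace $\psi$ by $\psi\mathbf 1\{|\Pi x|\le L\}$, which changes no sample value under (E1). The summands are then $\tilde O(1+\bar\varepsilon/\lambda)$. The function $\chi G_k$ is Hölder with exponent $\min(1,p-2)$ and constant $\tilde O(1)$. Apply Hoeffding's inequality on a net of mesh $d^{-C}$, which has $e^{O(dL)}$ points. The truncations change the expectation by less than any power of $1/d$.

For (E3), take the $u_a$ to be the first $r$ coordinate vectors. In $\langle\alpha,\Phi\rangle$, the terms containing coordinate $x^{(j)}$, for different $j>r$, are orthogonal to each other and to the remaining terms. The functions $1,\sigma'(x^{(a)})$ are linearly independent. So are the functions $1,x^{(j)},\sigma'(x^{(a)})x^{(j)}$ with $a,j\le r$. Both claims follow by inspecting the orthants with at most one positive coordinate. Hence $\|\langle\alpha,\Phi\rangle\|_2\ge c|\alpha|$.

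Since $\|\langle\alpha,\Phi\rangle\|_4\le C|\alpha|$, also $\|\langle\alpha,\Phi\rangle\|_1\ge c|\alpha|$. By symmetrization and contraction (Ledoux and Talagrand, 1991), the largest deviation of the empirical $L^1$ norm over $|\alpha|=1$ has expectation $O(\sqrt{\mathbb E|\Phi|^2/n})=o(1)$. The second claim of (E3) is Chebyshev's inequality.

Omitting one rule example changes the averages of $\psi_i$-weighted terms by $\tilde O((1+\bar\varepsilon/\lambda)\sqrt d/n)$, and the empirical $L^1$ norm by $o(|\alpha|)$. So the bounds hold for all subproblems. □

From now on we work on $\mathcal E$. The *centers* are the vectors $u_a$ and $\bar x_i$, which are nearly orthogonal. Example $i$ is the *owner* of the center $\bar x_i$, and the centers $u_a$ have no owner. Put $c_i(w)=\langle w,x_i\rangle/\sqrt d$, and call $i$ *heavy* for $w$ if $|\langle w,x_i\rangle|>L$.

**Lemma B.3 (Heavy examples).** *For every unit $w$, every center $z$ and every set $S$,*
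$$\sum_{i\text{ heavy}}c_i(w)^2\le(1+o(1))\big(1-|\Pi w|^2\big),\qquad \sum_{\substack{i\text{ heavy}\\ \text{not the owner of }z}}c_i(w)^2\le2|w-z|^2,\tag{5}$$
$$\sum_{i\in S}|\langle w,x_i\rangle|^p\le|S|L^p+2A.\tag{6}$$

*Proof.* Let $S'$ be the index set of either sum in (5), and let $Q^2=\sum_{S'}\langle w,x_i\rangle^2\ge|S'|L^2$. Write $w=w_0+v$, with $w_0=\Pi w$ or $w_0=z$ respectively. By (E1),
$$Q\le\sqrt d\,|v|+C\sqrt{|S'|L}\le\sqrt d\,|v|+CQ/\sqrt L .$$
This gives (5). Splitting $S$ into heavy and other examples gives (6). □

## C. Geometry of Dual Certificates

Call $\rho$ *regular* if $\frac1n\sum_{i\in I}(n\rho_i-\psi_i)^2\lesssim\zeta^2$. Put $\gamma_i=A\rho_i$ and $\gamma_\ast=\frac12+\frac1p\in(\frac12,1)$. A center is *active* if it is some $u_a$, or if it is $\bar x_i$ with $|\gamma_i|\ge\gamma_\ast$. Its *sign* is $s_a$ or $\operatorname{sgn}\gamma_i$ respectively. The *cap* of a center is the set of unit vectors within distance $\theta$ of it.

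**Lemma C.1 (Shape of the certificate).** *There are constants $\theta,c>0$ with the following property. Suppose that $\rho$ is regular, and that either $|H_\rho|\le1$ or $\max_i|\gamma_i|\le1$. Then $\max_i|\gamma_i|\le1+o(1)$, and:*

1. *Outside the active caps, $|H_\rho|\le1-c$.*
2. *On an active cap with center $z$ and sign $s$, the function $sH_\rho$ is positive, and its second derivative along unit-speed great circles is at most $-c$.*
3. *Its maximizer $w_z$ on that cap satisfies $|w_z-z|\lesssim\zeta$. If $z=\bar x_i$, then $H_\rho(w_z)=\gamma_i+o(1)$.*

*Proof.* Write $H=H_\rho$ and $\Gamma=\max_i|\gamma_i|$. For unit $w,v$, put $\chi_i=\chi(\langle w,x_i\rangle,\langle v,x_i\rangle)$. Regard $H$ and $H_0$ as $p$-homogeneous functions on $\mathbb R^d$. Split each summand of $H$ using $\chi_i$. Then (E2), regularity and the homogeneity of $G_k$ give, for $k=0,1,2$,
$$\partial_v^kH(w)=\partial_v^kH_0(w)+\sum_i(1-\chi_i)\gamma_iG_k(c_i(w),c_i(v))+\tilde O(\zeta+\Gamma m/A).\tag{7}$$
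For $k=0$ we take $v=w$.

**Step 1: Size of $\gamma$.** At $w=\bar x_j$ only $j$ is heavy, so $H(\bar x_j)=\gamma_j+o(1+\Gamma)$. If $|H|\le1$, choosing $j$ with $|\gamma_j|=\Gamma$ gives $\Gamma\le1+o(1)$.

**Step 2: Outside all caps.** Here $\langle w,z\rangle\le1-\theta^2/2$ for every center $z$. Since $p>2$, we have $\sigma(c_i(w))\le(1-c_\theta)c_i(w)^2$ for some $c_\theta>0$. By (4), also $|h(\langle w,u_a\rangle)|\le(1-c_\theta)\langle w,u_a\rangle^2$. Equations (5) and (7) yield
$$|H(w)|\le(1-c_\theta)\big(|\Pi w|^2+1-|\Pi w|^2\big)+o(1).$$

**Step 3: Inside a cap.** Write $o_\theta(1)$ for terms that vanish as $d\to\infty$ and then $\theta\to0$. Along a great circle with unit tangent $v$, the second derivative of $H$ is $\partial_v^2H-pH$.

Non-owners have $|c_i(w)|\le2\theta$ by (5). An index with $\chi_i\ne1$ is heavy for $w$ or for $v$. Hence the sum of $\max(c_i(w)^2,c_i(v)^2)$ over these indices is at most $3$. Since $|G_k(t,t')|\le C|t|^{p-2}\max(t^2,t'^2)$, non-owners contribute $O(\theta^{p-2})$ to (7).

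An owner $j$ has $\chi_j=0$. It contributes $\gamma_j+o_\theta(1)$ to the value and $-p\gamma_j+o_\theta(1)$ to the second derivative.

With $t_a=\langle w,u_a\rangle$, the second derivative of $H_0$ is
$$\sum_as_a\big(h''(t_a)\langle v,u_a\rangle^2-h'(t_a)t_a\big).$$
On the cap of $\bar x_j$ this is at most $2+o_\theta(1)$ in absolute value, and $H_0=o_\theta(1)$. So $H=\gamma_j+o_\theta(1)$ there, which settles the inactive caps. If $\bar x_j$ is active, the second derivative of $sH$ is at most
$$-p\gamma_\ast+2+o_\theta(1)=-\tfrac{p-2}2+o_\theta(1).$$
On the cap of $u_a$ we have $s_aH=1+o_\theta(1)$. Its second derivative is at most $-h'(1)+2\pi_2+o_\theta(1)\le-3\pi_3+o_\theta(1)$. Fixing $\theta$ small proves claims 1 and 2.

**Step 4: Location of the maximizer.** Apply (7) with $k=1$, $w=z$ and $v\perp z$. The $H_0$ term is $\tilde O(d^{-1/2})$, and the owner contributes zero. Every other index with $\chi_i\ne1$ is heavy for $v$ but not for $z$. By Cauchy–Schwarz, these indices contribute at most
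$$\tilde O(\sqrt d\,|\rho|)\lesssim(1+\bar\varepsilon/\lambda)\sqrt{d/n}+\sqrt{md}/A\lesssim\zeta .$$
Strong concavity gives $|w_z-z|\lesssim\zeta$. The value at $w_z$ follows from (5) and (7). □

We call $w_z$ the *peak* of $\rho$ at $z$, and set $w_z=z$ for inactive centers. For a regular feasible $\rho$, the lemma gives
$$1-|H_\rho(w)|\ge c|w-w_z|^2\quad\text{on the cap of every center }z.\tag{8}$$

## D. Recovery of the Rule

### D.1. An A Priori Description of Minimizers

Put $\operatorname{dist}(w)=\min\{1,|w-u_1|,\dots,|w-u_r|\}$.

**Lemma D.1 (Reference certificate).** *There is a feasible $\rho^\circ$ that vanishes on facts and has $n\rho_i^\circ=\psi_i+e_i$ with $\max_i|e_i|\lesssim\zeta$. It satisfies $D_{\rho^\circ}(f_\lambda)=0$ and $1-|H_{\rho^\circ}(w)|\ge c\operatorname{dist}(w)^2$.*

*Proof.* The image of the cube $[-1,1]^I$ under $e\mapsto\frac1n\sum_ie_i\Phi(x_i)$ has support function $\|\langle\alpha,\Phi\rangle\|_{n,1}$. By (E3) it contains a ball of radius $c$. We can therefore choose $e$ of the stated size with $\sum_i\rho_i^\circ\Phi(x_i)=\mathbb E[\psi\Phi]$.

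This equation says that $\sum_i\rho^\circ_i(1,x_i)=0$ and $\nabla H_{\rho^\circ}(u_a)=\nabla H_0(u_a)$. So $u_a$ is a critical point on the sphere, and by homogeneity its value is $s_a$. The vector $\rho^\circ$ is regular, and
$$A|\rho_i^\circ|\le\frac An\big(\tilde O(1)+\bar\varepsilon/\lambda\big)\le\tfrac12+o(1).$$
Only the centers $u_a$ are active, and Lemma C.1 finishes the proof. □

If $\operatorname{dist}(w)<1$ and $u_a$ is nearest to $w$, define $R_w$ by
$$\varphi_w(x)=\sigma'(\langle u_a,x\rangle)\,\langle w-u_a+u_a/p,\ x\rangle+R_w(x).$$
Taylor's theorem gives
$$|R_w(x)|\le C\big(|\langle u_a,x\rangle|+|\langle w,x\rangle|\big)^{p-2}\langle w-u_a,x\rangle^2.\tag{9}$$
Otherwise set $R_w=\varphi_w$. By Hölder's inequality and (6), both $\|R_w\|_{n,1}$ and $\|R_w\|_M$ are $\tilde O(\operatorname{dist}(w)^2)$, for each fixed $M$.

**Proposition D.2.** *The dual vector in (3) is regular. Every minimizer $f=\ell+\sum_ja_j\varphi_{w_j}$ satisfies*
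$$f-f_\lambda=\langle\alpha,\Phi\rangle+\sum_ja_jR_{w_j},\qquad|\alpha|\lesssim\lambda\zeta,\qquad\sum_j|a_j|\operatorname{dist}(w_j)^2\lesssim\lambda\zeta^2.\tag{10}$$
*In particular, $\|f-f_\lambda\|_M\lesssim\lambda\zeta$ for each fixed $M$.*

*Every neuron sits at the peak of an active center and has that center's sign. Each $u_a$ has a neuron with coefficient $\beta_a+o(1)$. The other coefficients have absolute sum $\tilde O(\lambda\zeta^2)$.*

*Proof.* Let $J_0$ be $J$ without the fact losses. Expanding the square gives, for every network $f$,
$$J_0(f)-J_0(f_\lambda)=\tfrac12\|f-f_\lambda\|_n^2+\lambda\langle e,f-f_\lambda\rangle_n+\lambda D_{\rho^\circ}(f).$$

The matrix $(\varphi_{\bar x_\nu}(x_\mu)/A)_{\mu,\nu\in F}$ has diagonal entries $1+o(1)$ and other entries $\tilde O(1/A)$. Since $m\ll A$, it is diagonally dominant. So there is a network $g=\sum_\mu g_\mu\varphi_{\bar x_\mu}$ with $g_\mu=O(1/A)$ such that $f_\lambda+g$ fits all facts exactly. It satisfies $\|g\|_n\lesssim m/A$ and $D_{\rho^\circ}(f_\lambda+g)\le2\Omega(g)\lesssim m/A\le\lambda\zeta^2$.

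A minimizer has $J_0(f)\le J(f)\le J_0(f_\lambda+g)$. Therefore
$$\|f-f_\lambda\|_n^2+\lambda D_{\rho^\circ}(f)\lesssim\lambda\zeta\|f-f_\lambda\|_n+\lambda^2\zeta^2 .$$
This gives $\|f-f_\lambda\|_n\lesssim\lambda\zeta$, which is regularity by (3). With Lemma D.1 it also gives the last bound in (10). The decomposition in (10) holds by the definition of $R_w$, and (E3) bounds $|\alpha|$.

Since $D_\rho(f)=0$, Lemma C.1 locates the neurons and fixes their signs. The block of $\alpha$ belonging to $u_a$ equals
$$a_{u_a}(w_{u_a}-u_a+u_a/p)-(\beta_a+O(\lambda))u_a/p .$$
Hence $a_{u_a}=\beta_a+o(1)$. All other neurons have $\operatorname{dist}(w_j)=1$. □

### D.2. Two Comparison Tools

For $S\subseteq F$, put $[g]_S=\|g\|_{n,1}+A^{-1}\sum_{\mu\in S}|g(x_\mu)|$. Hölder's inequality and (6) give, for unit $w,w'$,
$$[\varphi_w]_S\lesssim1,\qquad[\varphi_w-\varphi_{w'}]_S\lesssim|w-w'|.\tag{11}$$

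**Lemma D.3 (Coercivity).** *Let $z$ range over the $u_a$ and the $\bar x_\mu$ with $\mu\in S$. Let $w_z$ be unit vectors with $|w_z-z|\lesssim\zeta$. Then $g=\ell+\sum_za_z\varphi_{w_z}$ satisfies $|\ell|+\sum_z|a_z|\lesssim[g]_S$.*

*Proof.* Let $R=|\ell|+\sum_a|a_{u_a}|$, and let $Q$ be the absolute sum of the other coefficients. By (E3) and (11), $\|g\|_{n,1}\ge cR-\tilde O(Q)$.

Now consider the sum over $S$, divided by $A$. A fact neuron contributes $1+o(1)$ per unit coefficient at its owner. By (5), any neuron contributes $\tilde O(m/A+\zeta^p)$ in total at non-owners. By (E1), $\ell$ contributes $\tilde O(|\ell|(m+\sqrt{md})/A)$. Hence
$$A^{-1}\sum_{\mu\in S}|g(x_\mu)|\ge Q/2-d^{-c}R .$$
The two inequalities give the claim. □

**Lemma D.4 (Removing facts).** *Let $(\hat f,\hat\rho)$ solve the full problem, and let $(f',\rho')$ solve it without $U\subseteq F$. With $\Delta=\hat f-f'$, define*
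$$V=\frac{\|\Delta\|_n^2}{\lambda}+\frac1A\sum_{\mu\in F\setminus U}\Delta(x_\mu)^2 .$$
*Then $[\Delta]_{F\setminus U}\le2\sqrt V$ and*
$$V+D_{\rho'}(\hat f)\le\sum_{\nu\in U}\hat\rho_\nu\Delta(x_\nu).\tag{12}$$

*Proof.* The first claim is Cauchy–Schwarz. By (3),
$$\sum_i(\hat\rho_i-\rho_i')\Delta(x_i)=D_{\hat\rho}(f')+D_{\rho'}(\hat f)\ge D_{\rho'}(\hat f).$$
Rule examples contribute $-\|\Delta\|_n^2/\lambda$ to the left side. A retained fact has $\Delta(x_\mu)=-\kappa A(\hat\rho_\mu-\rho'_\mu)$. Since $\kappa\le1$, it contributes at most $-\Delta(x_\mu)^2/A$. □

## E. Proof of the Localization Theorem

For each subproblem, fix a minimizer and a dual vector as measurable functions of the retained data.

**Step 1: Prediction at an omitted example.** Suppose $f'$ solves a subproblem that omits example $i$. Then $f'$ is independent of $x_i$. By Markov's inequality, the event
$$\|f'-f_\lambda\|_M\le\lambda\sqrt\zeta\quad\text{and}\quad|f'(x_i)-f_\lambda(x_i)|>\lambda$$
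has probability at most $\zeta^{M/2}$. Its first condition holds on $\mathcal E$ by Proposition D.2. Take $M$ large and apply a union bound over the subproblems that omit at most one fact. With probability $1-o(1)$, all of them satisfy
$$f'(x_i)=f^\star(x_i)+\tilde O(\lambda)\quad\text{at each omitted example }i.\tag{13}$$

**Step 2: Rule examples receive no neuron.** Consider a problem that contains all rule examples and omits at most one fact. Let $f$ solve it, and let $f'$ solve it without $i\in I$. Comparing the two optimality properties gives
$$|y_i-f(x_i)|\le|y_i-f'(x_i)|\le\bar\varepsilon+\tilde O(\lambda).$$
By (3) and Assumption 2.1, $|\gamma_i|\le\frac12+o(1)$. So $\bar x_i$ is inactive.

All minimizers thus use only the peaks at rule directions and fact inputs. They also have the same fitted values. By Lemma D.3 they coincide.

**Step 3: Removing one fact barely moves the network.** Fix $\nu\in F$ and apply Lemma D.4 with $U=\{\nu\}$. Write $\hat w_z,w'_z$ for the two families of peaks, and $\hat a_z,a'_z$ for their coefficients, which may be zero. By (3) and (13),
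$$\Delta(x_\nu)=\delta_\nu-\kappa\hat\gamma_\nu+\tilde O(\lambda)=O(1).$$
The right side of (12) is therefore $O(1/A)$. With (8), this gives
$$\sum_z|\hat a_z|\,|\hat w_z-w_z'|^2\lesssim\frac1A,\qquad[\Delta]_F\lesssim A^{-1/2}.\tag{14}$$

Move each neuron of $\hat f$ from $\hat w_z$ to $w'_z$. By (11), Cauchy–Schwarz and $\Omega(\hat f)=O(1)$, this changes $\hat f$ by $\tilde O(A^{-1/2})$ in $[\cdot]_F$. Lemma D.3 and (14) now give
$$|\hat\ell-\ell'|+\sum_z|\hat a_z-a_z'|+\sum_a|\hat w_{u_a}-w'_{u_a}|\lesssim A^{-1/2}.\tag{15}$$

**Step 4: The other neurons do not fit that fact.** For $z\ne\bar x_\nu$, the peak $w'_z$ is a function of the retained data. Where the maximizer is not unique, define it to be $z$. These peaks are independent of $x_\nu$. Hence, with probability $1-o(1)$, $|\langle w_z',x_\nu\rangle|\le L$ for all $\nu$ and all such $z$.

The fact neurons of $f'$ then contribute $\tilde O(\lambda\zeta^2)$ at $x_\nu$. Let $\hat f_{\rm rule}$ be the affine part of $\hat f$ plus its $r$ rule neurons. Since $p>2$, we have $|x_\nu|A^{-1/2}\ll1$. So (13) and (15) imply
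$$\hat f_{\rm rule}(x_\nu)=f^\star(x_\nu)+o(1).\tag{16}$$
Index fact neurons by their owners. By (14) and $|\hat w_\mu-w'_\mu|\lesssim\zeta$,
$$\sum_{\mu\ne\nu}|\hat a_\mu|\varphi_{\hat w_\mu}(x_\nu)\lesssim\sum_{\mu\neq\nu}|\hat a_\mu|\big(1+A|\hat w_\mu-w'_\mu|^p\big)\lesssim\lambda\zeta^2+\zeta^{p-2}\ll1.\tag{17}$$

**Step 5: Every fact receives a neuron.** Equations (3), (16) and (17) give
$$\hat a_\nu\varphi_{\hat w_\nu}(x_\nu)=\delta_\nu-\kappa\hat\gamma_\nu+o(1).\tag{18}$$
Here $|\delta_\nu|\ge1$ and $|\kappa\hat\gamma_\nu|\le\frac12+o(1)$. So $\hat a_\nu$ is nonzero and has the sign of $\delta_\nu$. Lemma C.1 then gives $\hat\gamma_\nu=\operatorname{sgn}\delta_\nu+o(1)$. Since $\varphi_{\hat w_\nu}(x_\nu)=(1+o(1))A$, the formula for $b_\nu=A\hat a_\nu$ follows. This proves Theorem 3.1. □

*Proof of Corollary 3.2.* The sum in (17) uses absolute values, so it bounds the contribution of every subset of the other fact neurons. The pointwise claims follow from (16)–(18). Removing fact neurons changes $\hat f$ by $\tilde O(\lambda\zeta^2)$ in $L^2(P)$. Finally, $\|\hat f-f^\star\|_2=O(\lambda)$ by Proposition D.2. □

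## F. Ablation versus Retraining

Under the hypotheses of Theorem 3.3, $\zeta\le3/\sqrt d$. By (E1),
$$|\langle w,x_i\rangle|\lesssim1\quad\text{whenever }|w-z|\lesssim\zeta\text{ and }i\text{ is not the owner of }z.\tag{19}$$
The argument below is deterministic on $\mathcal E$, so it covers all $U$ at once.

**Step 1: Structure for every fact subset.** Let $f$ minimize the objective with any set of facts omitted. At a retained input $x_i$, consider the decomposition (10). The term $\langle\alpha,\Phi(x_i)\rangle$ is $\tilde O(\lambda\zeta\sqrt d)$. By (9) and (19), the remainders of neurons not owned by $i$ total $\tilde O(\lambda\zeta^2d)$. Both are $\tilde O(\lambda)$. If $a_i$ is the coefficient at the peak $w_i$ of $\bar x_i$, then
$$\big(y_i-f(x_i)\big)+a_i\varphi_{w_i}(x_i)=y_i-f^\star(x_i)+\tilde O(\lambda).$$

The two terms on the left cannot have opposite signs, by (3) and Proposition D.2. For $i\in I$ this gives $|\gamma_i|\le\frac12+o(1)$, so $\bar x_i$ is inactive. For a fact it gives (18). Uniqueness and the form (2) follow as in Steps 2 and 5 of Appendix E.

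**Step 2: Canceling the self-interaction.** Put $k=|U|$ and $\tilde\rho=\hat\rho-\rho'$. Write $\hat f=f^\circ+g$ with $f^\circ=\mathsf{Del}_U\hat f$, and let $\Delta^\circ=f^\circ-f'$. By (19), $|g(x_i)|\lesssim k/A$ for $i\notin U$.

Since $D_{\hat\rho}(g)=0$, we have $D_{\rho'}(g)=\sum_i\tilde\rho_ig(x_i)$. Subtract this from (12). The terms $\hat\rho_\nu g(x_\nu)$ with $\nu\in U$ cancel, leaving
$$X^2:=V+D_{\rho'}(f^\circ)\le\sum_{\nu\in U}\hat\rho_\nu\Delta^\circ(x_\nu)-\sum_{i\notin U}\tilde\rho_ig(x_i).\tag{20}$$
Put $Y=X+k/A$.

**Step 3: The primal difference.** Let $z$ range over the centers of the surviving neurons. By (8) and Cauchy–Schwarz, $\sum_z|\hat a_z||\hat w_z-w'_z|\lesssim X$. Also $[\Delta^\circ]_{F\setminus U}\lesssim Y$. Moving neurons and applying Lemma D.3, as in Appendix E, gives
$$|\hat\ell-\ell'|+\sum_z|\hat a_z-a'_z|\lesssim Y.\tag{21}$$
By (19), at any fact input the affine part and the neurons not owned by that fact contribute $\tilde O(\sqrt d\,Y)$ to $\Delta^\circ$. In particular, $|\Delta^\circ(x_\nu)|\lesssim\sqrt d\,Y$ for $\nu\in U$.

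**Step 4: The dual difference.** We have
$$\sum_{i\in I}|\tilde\rho_i|\le\frac{\|\Delta\|_n}\lambda\le\frac X{\sqrt\lambda},\qquad\sum_{\nu\in U}|\tilde\rho_\nu|\lesssim \frac kA .$$
Let $\mu$ be a retained fact, and put $s=\operatorname{sgn}\delta_\mu$. Then $sH_{\hat\rho}(\hat w_\mu)=sH_{\rho'}(w'_\mu)=1$. Feasibility therefore gives
$$sH_{\tilde\rho}(\hat w_\mu)\ge0\ge sH_{\tilde\rho}(w'_\mu).$$
So $H_{\tilde\rho}$ vanishes somewhere on the arc between the two peaks. At that point, (19) yields $A|\tilde\rho_\mu|\lesssim\sum_i|\tilde\rho_i|$. Summing over $\mu$ and using $m\ll A$, we obtain
$$\sum_i|\tilde\rho_i|+\max_{\mu\in F\setminus U}A|\tilde\rho_\mu|\lesssim Y/\sqrt\lambda.\tag{22}$$

Substitute Step 3 and (22) into (20). This gives $Y^2\lesssim\frac kA(\sqrt d+\lambda^{-1/2})Y$, and hence
$$Y\lesssim\sqrt\lambda\,T .$$
With (21), this bounds the changes in $\hat\ell$ and $\hat\beta_a$.

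**Step 5: Individual neurons.** Both peaks at $z$ are critical points of their certificates. By strong concavity, $|\hat w_z-w'_z|\le C|\nabla H_{\tilde\rho}(w'_z)|$. We bound the derivative in a unit direction $v$ using (19), (22) and (E1).

- The owner contributes $O(A|\tilde\rho_\mu|)\lesssim T$.
- Rule examples contribute $\tilde O(\lambda^{-1}\|\Delta\|_n\|\langle v,\cdot\rangle\|_n)\lesssim T$.
- Other retained facts contribute $\tilde O(Tm\sqrt d/A)\lesssim T$.
- Deleted facts contribute $\tilde O(k\sqrt d/A)\lesssim T$.

Thus $|\hat w_z-w'_z|\lesssim T$.

At a retained fact, $|\Delta(x_\mu)|=\kappa A|\tilde\rho_\mu|\lesssim T$. By Step 3 and the bound on $g$, everything except its own neuron contributes $\tilde O(\sqrt d\,T)$ to $\Delta(x_\mu)$. Its own neuron contributes $(1+o(1))(b_\mu-b'_\mu)+\tilde O(T)$. Hence $|b_\mu-b'_\mu|\lesssim\sqrt d\,T$. This proves Theorem 3.3. □

*Proof of Corollary 3.4.* With probability $1-o(1)$, the noise changes each direction, each $\hat\beta_a$ and $b_\mu$, and each preactivation at a training input by $\tilde O(\eta)$. The same holds for the affine part, at training inputs and in $L^2(P)$. The accuracy claims follow from (19) and $\Omega(\hat f)=O(1)$.

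Multiply the directions and the affine coefficients by $\sqrt d$. The two laws are then Gaussian with covariance $\eta^2I$. By Theorem 3.3, their means are at distance $\tilde O(\sqrt{md}\,T)$. Their total variation distance is at most this distance divided by $\eta$. The last inequality of the corollary uses $d\le md\le\lambda A$. □

**Remark F.1.** The neurons need not be labeled. With probability $1-o(1)$, the released neuron with the largest preactivation at $x_\nu$ is the neuron of fact $\nu$, for every $\nu$. Deletion therefore needs only the input to be forgotten.

## G. Superposition Converse

We prove both parts of Theorem 3.5, taking $q=1$ in part 1.

**Step 1: Deletable facts have a fixed cost.** Let $S$ be deletable. Compare the deletions $U=S$ and $U=S\setminus\{\mu\}$. The neurons that lie in $G_\mu$ and in no other group must contribute at least $1/8$ in absolute value at $x_\mu$.

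With probability $1-o(1)$, every unit responds with at most $|x_\mu|^p\le2A$ at every fact. These neurons therefore satisfy
$$\sum_j|a_j|^q\ge\Big(\sum_j|a_j|\Big)^q\ge(16A)^{-q}.$$
The sets of neurons are disjoint for different $\mu$. Hence
$$|S|\le(16A)^q\,J(f)/\lambda.\tag{23}$$

**Step 2: Shared neurons cost less.** For part 2, split $F$ into $\lceil m/k\rceil$ fixed blocks of size at most $k=\min(m,\lfloor d/L^2\rfloor)$. For each block, let $v_\pm$ be the minimum-norm solutions of
$$\langle v_\pm,x_\mu\rangle=1+\max(\pm\delta_\mu,0)^{1/p}\qquad(\mu\text{ in the block}).$$
With probability $1-o(1)$, every block has least singular value at least $\sqrt d/2$. Then $|v_\pm|\le C\sqrt{k/d}\le C/L$.

Inputs outside the block are independent of $v_\pm$. So, with probability $1-o(1)$, they all satisfy $|\langle v_\pm,x\rangle|\le C/\sqrt L<1$. The function
$$\sigma(\langle v_+,x\rangle-1)-\sigma(\langle v_-,x\rangle-1)$$
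thus equals $\delta_\mu$ on the block and vanishes on every other training input.

Adding these functions to $\ell^\star$ gives zero loss. After normalization, their coefficients have size $|v_\pm|^p$. Therefore $\inf J\le C\lambda(m/k)(k/d)^{pq/2}$. By (23), $|S|\le Cmk^{pq/2-1}$, which proves part 2.

**Step 3: Bias-free neurons.** In part 1 we have $m\ll A<d$, so one block suffices. Drop the constant $1$ from the equations and from the units, and omit a unit if its vector is zero. The resulting network fits every fact and has $\Omega\le C(m/d)^{p/2}$.

By independence, its error on each rule example is $\tilde O((m/d)^{p/2})$. Since $(m/d)^{p/2}\le m/A\ll\lambda$, we obtain $\inf J\le C\lambda(m/d)^{p/2}$. Equation (23) gives $|S|\le Cm^{p/2}$. □
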